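\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{abstract}
We determine when finite-step compositional abstraction can be carried out with a horizon that does not grow with the network, for rings of discrete-time linear subsystems with spatially periodic, finite-range coupling and additive Gaussian noise. Subsystems may be unstabilizable or have no input. We assume that the actuated subsystems are strongly connected through the plant, and that the plant has a \emph{single propagation speed} in each direction. The latter holds, for instance, if the outermost coupling blocks on both sides are invertible. Controllers may remember their own measurements but do not communicate. We prove that the best decay rate achievable uniformly in the size of the ring is an explicit number $\rho_*$, computed from two \emph{wavefront polynomials} and from the uncontrollable and unobservable waves of the plant. If $\rho_*<1$, all large rings have finite abstractions whose horizon, local size and local mean-square error are bounded independently of the number of subsystems. If $\rho_*\ge1$, no controller keeps the second moments bounded uniformly in that number, even if it is nonlinear and communicates at the speed of the plant. This can happen although no ring has a fixed mode. The proof gives no explicit bound on the horizon or on the gains.
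\end{abstract}

\title[Size-Independent Control and Abstraction of Linear Rings]{Size-Independent Decentralized Control and Abstraction of Single-Speed Linear Rings: A Wavefront Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\bf Motivations.} A compositional abstraction replaces each subsystem of a network by a finite Markov decision process (MDP). It is useful to the extent that the local construction does not become harder as subsystems are added. Lavaei, Soudjani and Zamani~\cite{LSZ} extended the dissipativity-based construction to subsystems that cannot be stabilized in isolation, by asking storage functions to decrease only once every $M$ steps. Their method begins after a suitable $M$ and suitable local feedbacks have been found. They remark that they know neither a condition on the original network that guarantees such an $M$ nor a bound on it. For a growing network the question is sharper: when does one $M$ serve for all large sizes $N$, with controllers that remain fully decentralized?

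{\bf Related Literature.} Finite-step Lyapunov functions go back to~\cite{AP}. Converse results~\cite{GL,NGG} show that finite-step conditions lose nothing for a given, suitably stable network. They do not say whether local feedback can make the network stable.

For a single finite network, time-invariant decentralized stabilization is governed by fixed modes~\cite{WD,CM}. Time-varying controllers do better by signalling through the plant~\cite{AM,GA}, a mechanism related to network coding in~\cite{PS}. These results give no estimates that are uniform in $N$.

For spatially invariant systems with unrestricted communication, stabilizability is tested frequency by frequency on the unit circle~\cite{GK,BPD}. Synthesis remains convex if controllers communicate at least as fast as the plant propagates~\cite{BV,RL}; see also~\cite{WMD}. Without communication this convexity is generally lost.

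{\bf Our Contributions.} We answer the question above for spatially periodic linear rings that have a single speed in each direction and whose actuated subsystems are strongly connected (Assumptions~\ref{as:speed} and~\ref{as:conn}). Unlike those of~\cite{LSZ}, our feedbacks may act at every step and may use the local measurements of the current $M$-step block.

We show that the best size-independent decay rate of such feedbacks is the number $\rho_*$ in~\eqref{eq:rho} (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The horizon can be kept bounded exactly when $\rho_*<1$, and it must grow linearly with $N$ when $\rho_*>1$. Nonlinearity, randomization and communication at the speed of the plant do not move the threshold (Theorem~\ref{thm:dich}). Below it we obtain finite MDPs of size-independent complexity (Theorem~\ref{thm:mdp}).

The criterion is not a fixed-mode test. Disturbances can outrun every controller in a network that has no fixed mode at all. For a connected two-way ring of identical actuated scalar subsystems, $\rho_*$ is the larger modulus of the two \emph{outermost} coupling weights, however strong the other weights are. Attaining it can require different controllers at identical subsystems.

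The construction splits each block in two. Subsystems probe and listen during the first half and act during the second, so the $M$-step matrix is affine in the gains of the second half. The main step (Lemma~\ref{lem:relay}) uses the Nullstellensatz to find a segment of fixed length whose local actions reproduce exactly the effect of a communication link. The time lost is a constant, which does not affect the rate.

{\bf Recent Works.} Zhou and Matias~\cite{ZM} bound, independently of $N$, a communication radius and a memory that suffice for near-optimal regulation on graphs of polynomial growth. Here the radius is zero. Conditions under which the optimal regulator happens to be decentralized appear in~\cite{MCJ}. Farnam and Sarlette~\cite{FS} use finite propagation speed to rule out string stability of double integrators under \emph{identical} nonlinear controllers. Our lower bound rests on the same physical idea and allows different controllers. That heterogeneous controllers can outperform identical ones is known for platoons~\cite{BMH,Pates}. We know of no published matching upper and lower bounds for the class studied here.

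\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation}
We write $\N=\{0,1,\dots\}$, and $|\cdot|$ for the Euclidean norm. For a matrix $X$, $\|X\|$ is the supremum of all its absolute row sums and column sums. This norm is submultiplicative and dominates the spectral norm $\|X\|_2$. The Frobenius norm is $\|X\|_F$.

A banded block matrix $X=(X_{ij})_{i,j\in\Z}$ is \emph{$\ell$-periodic} if $X_{i+\ell,j+\ell}=X_{ij}$. Its \emph{symbol} is the matrix Laurent polynomial with blocks
\[
X[z]_{\alpha\beta}=\sum_{h\in\ell\Z}X_{\alpha+h,\beta}\,z^h,\qquad \alpha,\beta\in\{1,\dots,\ell\}.
\]
Symbols multiply. For $h\in\ell\Z$, the shift $(S^hx)_i=x_{i-h}$ has symbol $z^hI$.

\subsection{Periodic Rings}
We consider the subsystems
\begin{equation}\label{eq:sys}
\Sigma_i:\quad x_i(k+1)=\sum_jA_{ij}x_j(k)+B_i\nu_i(k)+\varsigma_i(k),\qquad y_i(k)=C_ix_i(k),
\end{equation}
where $x_i\in\R^{n_i}$ and $A$ is banded. The real matrices $A$, $B=\mathsf{diag}(B_i)$ and $C=\mathsf{diag}(C_i)$ are $\ell$-periodic, and $n:=n_1+\dots+n_\ell$. A site with $B_i\ne0$ is a \emph{station}. We assume that stations exist and put $C_i=0$ at all other sites, which cannot use a measurement. Local state feedback is the case $C_i=I$ at every station.

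The size $N$ is always a positive multiple of $\ell$. The \emph{ring} of size $N$ is obtained by reading indices modulo $N$, and its signals are identified with $N$-periodic sequences. The noises $\varsigma_i(k)$, $1\le i\le N$, $k\in\N$, are independent standard Gaussian vectors.

\subsection{$M$-Sampled Systems}
\begin{definition}
A \emph{decentralized $M$-step interface} is a feedback
\begin{equation}\label{eq:int}
\nu_i(k+t)=\sum_{s=0}^tH_i(t,s)\,y_i(k+s)+\mathbf 1_{\{t=M-1\}}\,\hat\nu_i(k),\qquad k\in M\N,\ 0\le t<M,
\end{equation}
with real gains $H_i(t,s)$, where $\hat\nu_i$ is the abstract input.
\end{definition}
Sampling the closed loop at times $k\in M\N$ gives the auxiliary subsystems
\begin{equation}\label{eq:aux}
\Sigma_{\mathsf{aux}i}:\quad x_i(k+M)=w_i(k)+B_i\hat\nu_i(k)+\tilde\varsigma_i(k),\qquad w=G_ax.
\end{equation}
Here $G_a$ is the $M$-step transition matrix and $\tilde\varsigma_i(k)$ is a centered Gaussian vector. As $A$ is banded, its covariance is bounded in terms of $(A,B,C)$, $M$ and the largest gain. The closed-loop matrices $A^M+BK$ arising in~\cite{LSZ} correspond to interfaces in which only $H_i(M-1,0)$ is nonzero.

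\begin{example}
Let $x_i(k+1)=a(x_{i-1}(k)+x_{i+1}(k))+\nu_i(k)+\varsigma_i(k)$ and $y_i=x_i$. No ring has a fixed mode, since a large common gain moves every eigenvalue. The gains $H_i(t,t)=-2a\cos\frac{(2t+1)\pi}{2M}$ of the classical Chebyshev iteration give $\|G_a\|_2\le2|a|^M$. On the other hand, a disturbance travels $t$ sites in $t$ steps with gain $a^t$, and every controller on its way sees it one step too late. The threshold is thus $|a|=1$.
\end{example}

\subsection{Wavefronts and Hidden Modes}
Write
\[
\chi(\lambda,z)=\det(\lambda I-A[z])=\sum_{p,h}\chi_{p,h}\lambda^pz^h,
\]
with $\chi_{p,h}=0$ for $h\notin\ell\Z$. Given speeds $r_+,r_->0$, define the travel time and the reach of a matrix by
\[
\tau(h)=\max\{h/r_+,-h/r_-\},\qquad \reach(X)=\sup\{\tau(i-j):X_{ij}\ne0\},
\]
with $\reach(0)=-\infty$. Since $\tau$ is subadditive, $\reach(XY)\le\reach(X)+\reach(Y)$.

\begin{assumption}[Single speed]\label{as:speed}
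There are $r_+,r_->0$ such that
\begin{enumerate}
\item[(a)] $\chi_{p,h}=0$ whenever $p+\tau(h)>n$, while $\chi_{0,nr_+}\neq0$ and $\chi_{0,-nr_-}\ne0$;
\item[(b)] $\reach(CA^pB)\le p$ for all $p\in\N$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Connectivity]\label{as:conn}
The directed graph on the stations in $\Z$, with an edge from $j$ to $i$ if $(CA^pB)_{ij}\ne0$ for some $p$, is strongly connected.
\end{assumption}

\begin{remark}\label{rem:outer}
Part (a) says that the Newton polygon of $\chi$ is a triangle. Given (a), the Cayley--Hamilton theorem reduces (b) to $p<n$.

Suppose that $A_{ij}=0$ unless $-r_-\le i-j\le r_+$, for positive integers $r_\pm$, and that all outermost blocks $A_{j\pm r_\pm,j}$ are invertible. Then Assumption~\ref{as:speed} holds for every $B$ and $C$. Indeed, $\reach(A)\le1$, and after conjugation by $\mathsf{diag}(z^\alpha I)$ the extreme coefficients of $A[z]$ are block permutations of the outermost blocks. For subsystems of equal dimension, the assumption is therefore generic among two-way couplings of a given range.
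\end{remark}

\begin{definition}
The \emph{wavefront polynomials} are the monic polynomials
\[
\chi_\pm(u)=\sum_{p=0}^n\chi_{p,\pm(n-p)r_\pm}\,u^p,
\]
and $\rho_f$ is the largest modulus of their roots. A pair $(\lambda,z)\in\CC\times(\CC\setminus\{0\})$ is a \emph{hidden mode} if $A[z]$ has, for the eigenvalue $\lambda$, a left eigenvector $\xi$ with $\xi B[z]=0$ or a right eigenvector $\eta$ with $C[z]\eta=0$. With $\langle z\rangle=\max\{|z|^{r_+},|z|^{-r_-}\}$, we set
\begin{equation}\label{eq:rho}
\rho_*=\max\Big\{\rho_f,\ \sup_{(\lambda,z)\text{ hidden}}\frac{|\lambda|}{\langle z\rangle}\Big\}.
\end{equation}
\end{definition}
A centralized controller is limited only by hidden modes with $|z|=1$. The other terms of~\eqref{eq:rho} measure what is lost because information travels at finite speed.

\section{Finite-Step Stochastic Storage Functions}\label{sec:storage}

We use the following special case of the notion introduced in~\cite{LSZ}. Let $\widehat\Sigma_i$ be a system with state $\hat x_i$ and internal input $\hat w_i$, driven by the same $\hat\nu_i$ and $\tilde\varsigma_i$ as~\eqref{eq:aux}.

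\begin{definition}
A function $V_i$ with $V_i(x_i,\hat x_i)\ge\alpha|x_i-\hat x_i|^2$, $\alpha>0$, is a \emph{finite-step stochastic storage function} (FStF) from $\widehat\Sigma_i$ to $\Sigma_i$ if there are $\kappa\in(0,1)$, $\psi_i\ge0$ and a symmetric matrix $\bar X_i$ such that, for all states and inputs at time $k$,
\begin{equation}\label{eq:fstf}
\E\, V_i(x_i(k+M),\hat x_i(k+M))\le(1-\kappa)V_i(x_i,\hat x_i)+\psi_i+
\begin{bmatrix}w_i-\hat w_i\\x_i-\hat x_i\end{bmatrix}^T\!\bar X_i\begin{bmatrix}w_i-\hat w_i\\x_i-\hat x_i\end{bmatrix}.
\end{equation}
\end{definition}
Let $\bar X_{cmp}$ be the matrix of the sum of these quadratic forms. The compositionality condition of~\cite{LSZ}, with unit weights, is
\begin{equation}\label{eq:lmi}
\begin{bmatrix}G_a\\I\end{bmatrix}^T\bar X_{cmp}\begin{bmatrix}G_a\\I\end{bmatrix}\preceq0.
\end{equation}

\begin{remark}\label{rem:cert}
In~\cite{LSZ}, FStFs are derived from inequality~\eqref{eq:fstf} with $\psi_i=0$ between two copies of the auxiliary subsystem. If that inequality and~\eqref{eq:lmi} hold and $V_i\le\bar\alpha|x_i-\hat x_i|^2$, then summing over $i$ gives $\|G_a^m\|_2^2\le(\bar\alpha/\alpha)(1-\kappa)^m$. Any such certificate with size-independent constants therefore requires the powers of $G_a$ to decay uniformly in $N$.
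\end{remark}

\section{Size-Independent Compositionality for Interconnected Systems}

We state the obstruction first and then the matching construction. All proofs are in the Appendix.

A policy on a ring is \emph{admissible} if each $\nu_i(k)$ is a square-integrable measurable function of the measurements $y_j(s)$ with $s+\tau(i-j)\le k$ and of a shared random seed independent of the noise. Such policies may be nonlinear, may depend on $i$, $k$ and $N$, and may communicate at the speeds $r_\pm$. Interfaces with $\hat\nu=0$ are admissible. Statements about moments refer to $x(0)=0$.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:speed} there is $c>0$, depending only on $(A,B,C)$, such that on every ring:
\begin{enumerate}
\item[(a)] every admissible policy satisfies, for all $k$,
\[
\max_i\E|x_i(k)|^2\ \ge\ c\sum_{1\le t\le\min\{k-1,\,cN\}}\frac{\rho_*^{2t}}t;
\]
\item[(b)] every decentralized $M$-step interface satisfies $\|G_a^m\|_2^2\ge c\,\rho_*^{2mM}/(mM)$ whenever $1\le mM\le cN$.
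\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:speed} and~\ref{as:conn} hold and let $\gamma>\rho_*$. There are $M_0$ and $N_0$ such that, for all $M\ge M_0$ and $N\ge N_0$, the ring of size $N$ has a decentralized $M$-step interface with $\|G_a\|\le\gamma^M$. For fixed $\gamma$ and $M$, its gains are bounded independently of $N$.
\end{theorem}

Theorem~\ref{thm:lower}(b) gives $\liminf_N\|G_a\|\ge\rho_*^M$ for fixed $M$. Under both assumptions, therefore,
\[
\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \inf_H\|G_a\|^{1/M}=\rho_*.
\]
The next theorem includes the critical case $\rho_*=1$.

\begin{theorem}\label{thm:dich}
Under Assumptions~\ref{as:speed} and~\ref{as:conn}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\rho_*<1$.
\item[(ii)] For some $M$, all sufficiently large rings have decentralized $M$-step interfaces with $\|G_a\|\le1/4$ and uniformly bounded gains.
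\item[(iii)] For some $M$, $c'$ and $\theta<1$, all sufficiently large rings have decentralized $M$-step interfaces with $\|G_a^m\|_2\le c'\theta^m$ for all $m$.
\item[(iv)] All sufficiently large rings have admissible policies with $\E|x_i(k)|^2$ bounded uniformly in $i$, $k$ and $N$.
\end{enumerate}
If $\rho_*>1$, there is $c''>0$ such that $\|G_a\|\le1/4$ forces $M\ge c''N$, whatever the gains.
\end{theorem}

Assumption~\ref{as:speed} can be dropped if weak physical links may be added. The centralized condition is then enough.

\begin{corollary}\label{cor:weak}
Let $(A,B,C)$ satisfy Assumption~\ref{as:conn} and have no hidden mode with $|z|=1$ and $|\lambda|\ge1$. There is $r\in\ell\N$ such that, for all sufficiently small $\varepsilon>0$, the network $(A+\varepsilon(S^r+S^{-r}),B,C)$ satisfies both assumptions and has $\rho_*<1$.
\end{corollary}

\section{Construction of Finite Markov Decision Processes}

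Let $0<\delta\le1/2$ and $\bar R\in4\delta\N$. Let $\Pi_{\bar R}$ round each coordinate to a nearest point of $\delta\Z\cap[-\bar R,\bar R]$. Fix $R_0$ and finite sets of abstract inputs on which all coordinates of $B_i\hat\nu_i$ are at most $R_0$ in modulus. Define
\begin{equation}\label{eq:mdp}
\widehat\Sigma_i:\quad\hat x_i(k+M)=\Pi_{\bar R}\big(\hat w_i(k)+B_i\hat\nu_i(k)+\tilde\varsigma_i(k)\big),\qquad\hat w=\Pi_{\bar R/4}(G_a\hat x).
\end{equation}
Each $\widehat\Sigma_i$ is a finite MDP. As in~\cite{LSZ}, nearby subsystems have correlated noises, and the concrete and abstract networks share the same noise.

\begin{theorem}\label{thm:mdp}
Let Assumptions~\ref{as:speed} and~\ref{as:conn} hold, let $\rho_*<1$, and use the interfaces of Theorem~\ref{thm:dich}(ii). There are a constant $c$, independent of $N$ and $\delta$, and a choice of $\bar R$ such that, on all sufficiently large rings:
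\begin{enumerate}
\item[(a)] $\widehat\Sigma_i$ has at most $\big(c\,\delta^{-1}\sqrt{\log(1/\delta)}\big)^{n_i}$ states and at most as many internal inputs;
\item[(b)] $V_i=|x_i-\hat x_i|^2$ is an FStF with $\kappa=\frac12$, $\psi_i=2n_i\delta^2$ and $\bar X_i=\mathsf{diag}(2I,-\frac12I)$, and~\eqref{eq:lmi} holds;
\item[(c)] if $x(0)=\hat x(0)$, then for all abstract inputs, all $i$ and all $k\in M\N$,
\[
\E|x_i(k)-\hat x_i(k)|^2\le4n_i\delta^2.
\]
\end{enumerate}
\end{theorem}
By Theorem~\ref{thm:dich}, no size-independent certificate of the kind described in Remark~\ref{rem:cert} exists when $\rho_*\ge1$.

\section{Case Study}

\subsection{Ring with Unstabilizable Subsystems}
Let $a\ge b>0$ and $|\theta|>1$, and consider the scalar subsystems
\begin{align*}
x_i(k+1)&=\theta x_i(k)+ax_{i-1}(k)+bx_{i+1}(k)+\varsigma_i(k),&&i\text{ odd},\\
x_i(k+1)&=bx_{i-1}(k)+ax_{i+1}(k)+\nu_i(k)+\varsigma_i(k),\quad y_i=x_i,&&i\text{ even}.
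\end{align*}
The odd subsystems are unstable and have no input. Both assumptions hold with $r_\pm=1$, and
\[
\chi=\lambda(\lambda-\theta)-(b+az^2)(b+az^{-2}),\qquad\chi_\pm(u)=u^2-ab.
\]
The hidden modes are given by $\lambda=\theta$ and $z^{\pm2}=-b/a$. Hence
\[
\rho_*=\max\big\{\sqrt{ab},\ |\theta|\sqrt{b/a}\big\}.
\]
For $a=1$ and $\theta=3/2$, a size-independent horizon exists exactly when $b<4/9$. For $4/9<b<1$ every ring is controllable and observable. Nevertheless, under every admissible policy the largest second moment is eventually exponential in $N$.

\subsection{Identical Scalar Subsystems}
Let $x_i(k+1)=\sum_{h=-r_-}^{r_+}a_hx_{i-h}(k)+\nu_i(k)+\varsigma_i(k)$ and $y_i=x_i$. Suppose that $r_\pm\ge1$, $a_{r_+}a_{-r_-}\ne0$ and $\gcd\{h:a_h\ne0\}=1$. There are no hidden modes, so
\[
\rho_*=\max\{|a_{r_+}|,|a_{-r_-}|\}.
\]
The ring with $a_{\pm1}=10$ alone has $\rho_*=10$. Adding the links $a_{\pm2}=0.01$ lowers this to $0.01$.

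Identical interfaces cannot exploit the added links. For them $G_a$ is a monic polynomial of degree $M$ in $A$, whose eigenvalues become dense in an interval of length $40$. Chebyshev's extremal theorem then gives $\liminf_N\|G_a\|_2\ge2\cdot10^M$.

\subsection{Ring of Masses}
Let $x_i=[p_i;v_i]=y_i$ and $a\ne0$, with noise-free dynamics
\begin{align*}
p_i(k+1)&=p_i(k)+v_i(k),\\
v_i(k+1)&=v_i(k)+a\big(p_{i-1}(k)-2p_i(k)+p_{i+1}(k)\big)+\nu_i(k).
\end{align*}
The coupling blocks are singular. Still, $\chi=(\lambda-1)^2-a(z-2+z^{-1})$, and both assumptions hold with $r_\pm=1/2$. There are no hidden modes, and $\rho_*=\sqrt{|a|}$.

\section{Discussion}
For strongly connected, single-speed periodic linear rings, one number computed from one period gives the best size-independent decentralized rate. It also decides whether the finite-step method scales.

The existence of the horizon comes from a Noetherian argument. We have no explicit bound on it, and the gains and the variance of $\tilde\varsigma_i$ may be very large. The error bound of Theorem~\ref{thm:mdp} holds for each subsystem at each sampling time, not for the supremum along a trajectory. One-way rings, such as the traffic model of~\cite{LSZ}, are not covered without adding links. Neither are networks with several speeds. Higher-dimensional lattices and nonlinear subsystems are not treated.

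\begin{thebibliography}{WMD19}
\bibitem[AM81]{AM} B.~D.~O. Anderson and J.~B. Moore. Time-varying feedback laws for decentralized control. \emph{IEEE Trans. Automat. Control}, 26(5):1133--1139, 1981.
\bibitem[AP98]{AP} D.~Aeyels and J.~Peuteman. A new asymptotic stability criterion for nonlinear time-variant differential equations. \emph{IEEE Trans. Automat. Control}, 43(7):968--971, 1998.
\bibitem[BMH09]{BMH} P.~Barooah, P.~G. Mehta, and J.~P. Hespanha. Mistuning-based control design to improve closed-loop stability margin of vehicular platoons. \emph{IEEE Trans. Automat. Control}, 54(9):2100--2113, 2009.
\bibitem[BPD02]{BPD} B.~Bamieh, F.~Paganini, and M.~A. Dahleh. Distributed control of spatially invariant systems. \emph{IEEE Trans. Automat. Control}, 47(7):1091--1107, 2002.
\bibitem[BV05]{BV} B.~Bamieh and P.~G. Voulgaris. A convex characterization of distributed control problems in spatially invariant systems with communication constraints. \emph{Systems Control Lett.}, 54(6):575--583, 2005.
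\bibitem[CM76]{CM} J.~P. Corfmat and A.~S. Morse. Decentralized control of linear multivariable systems. \emph{Automatica}, 12(5):479--495, 1976.
\bibitem[FS18]{FS} A.~Farnam and A.~Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.
\bibitem[GA97]{GA} Z.~Gong and M.~Aldeen. Stabilization of decentralized control systems. \emph{J. Math. Systems Estim. Control}, 7(1), 1997.
\bibitem[GK85]{GK} W.~L. Green and E.~W. Kamen. Stabilizability of linear systems over a commutative normed algebra with applications to spatially-distributed and parameter-dependent systems. \emph{SIAM J. Control Optim.}, 23(1):1--18, 1985.
\bibitem[GL15]{GL} R.~H. Gielen and M.~Lazar. On stability analysis methods for large-scale discrete-time systems. \emph{Automatica}, 55:66--72, 2015.
\bibitem[LSZ19]{LSZ} A.~Lavaei, S.~Soudjani, and M.~Zamani. Compositional abstraction of large-scale stochastic systems: A relaxed dissipativity approach. arXiv:1902.01223, 2019.
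\bibitem[MCJ26]{MCJ} A.~McCurdy, I.~Collins, and E.~Jensen. Conditions for complete decentralization of the linear quadratic regulator. arXiv:2604.03490, 2026.
\bibitem[NGG$^+$18]{NGG} N.~Noroozi, R.~Geiselhart, L.~Gr\"une, B.~S. R\"uffer, and F.~R. Wirth. Nonconservative discrete-time ISS small-gain conditions for closed sets. \emph{IEEE Trans. Automat. Control}, 63(5):1231--1242, 2018.
\bibitem[Pat24]{Pates} R.~Pates. Exploiting heterogeneity in the decentralised control of platoons. arXiv:2406.07271, 2024.
\bibitem[PS13]{PS} S.~Y. Park and A.~Sahai. Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence. arXiv:1308.5045, 2013.
\bibitem[RL06]{RL} M.~Rotkowitz and S.~Lall. A characterization of convex problems in decentralized control. \emph{IEEE Trans. Automat. Control}, 51(2):274--286, 2006.
\bibitem[WD73]{WD} S.-H. Wang and E.~J. Davison. On the stabilization of decentralized control systems. \emph{IEEE Trans. Automat. Control}, 18(5):473--478, 1973.
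\bibitem[WMD19]{WMD} Y.-S. Wang, N.~Matni, and J.~C. Doyle. A system-level approach to controller synthesis. \emph{IEEE Trans. Automat. Control}, 64(10):4079--4093, 2019.
\bibitem[ZM26]{ZM} C.~Zhou and J.~Matias. Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699, 2026.
\end{thebibliography}

\section{Appendix}

\subsection{Technical Discussions}
Assumption~\ref{as:speed} is in force. Put $D=n(r_++r_-)$ and $r_0=\min\{r_+,r_-\}$. The Cayley--Hamilton theorem gives
\begin{equation}\label{eq:ch}
\sum_{p,h}\chi_{p,h}S^hA^p=0.
\end{equation}
By induction, there is $c_0\ge0$ with $\reach(A^p)\le p+c_0$ for all $p$.

In this subsection we work on the infinite line. A \emph{trajectory} is a complex noise-free solution of~\eqref{eq:sys} on $\Z\times\N$, with no growth restriction. Let $\sigma$ be the forward time shift, so that $(\sigma-A)x=B\nu$. Set
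\[
\adj(\lambda-A)=\sum_{p',h}\chi_{p',h}S^h\sum_{p<p'}\lambda^pA^{p'-1-p}.
\]
By~\eqref{eq:ch}, its product with $\lambda-A$ is $\chi(\lambda,S)$. Every trajectory therefore satisfies
\begin{equation}\label{eq:io}
\chi(\sigma,S)\,y=\Xi(\sigma)\,\nu,\qquad\Xi(\lambda):=C\adj(\lambda-A)B=\sum_{p<n}\Xi_p\lambda^p,
\end{equation}
and Assumption~\ref{as:speed} gives $\reach(\Xi_p)\le n-1-p$.

{\bf Probing Gains.} Given a period $P\ge n$, real matrices $K=(K_i)$ define the \emph{probing feedback}
\[
\nu_i(k+P-1)=K_i\,[y_i(k);\dots;y_i(k+P-1)],\qquad k\in P\N,
\]
with zero input at all other times. We abbreviate it as $\nu=Ky$. Let $b_i(p)$ be the $i$th block column of $A^pB$. Let $o_j(s)$ be the block row with $y_j(s)=o_j(s)x(0)$ under the probing feedback. Both have finite support. For $s<P$, $o_j(s)$ is the $j$th block row of $CA^s$.

The first lemma moves actions and observations along the line at the speed of the plant.

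\begin{lemma}\label{lem:move}
Let $i_0\in\Z$ and $c_1=n+D/r_0$. For any probing gains:
\begin{enumerate}
\item[(a)] $b_i(p)$ is a linear combination of the $b_{i'}(p')$ with $|i'-i_0|<D$ and $p'\le p+\tau(i-i_0)$;
\item[(b)] $o_j(s)$ is a combination, with matrix coefficients on the left, of the $o_{j'}(s')$ with $|j'-i_0|<D$ and $s'\le s+\tau(i_0-j)$;
\item[(c)] if $m\ge c_1$ is real and $p+\tau(i-i_0)\le2m$, then $b_i(p)$ is a linear combination of the $b_{i'}(p')$ with $p'\le m+c_1$ and $\tau(i'-i_0)\le m+c_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:ch}, $\sum_{q,h}\chi_{q,h}b_{i+h}(p+q)=0$ for all $i\in\Z$ and $p\in\N$.

(a) Suppose $i\ge i_0+D$. Use this relation at $i-nr_+$ and solve for the term with coefficient $\chi_{0,nr_+}$. This expresses $b_i(p)$ through terms $b_{i'}(p')$ with $i-D\le i'<i$ and $p'-p\le(i-i')/r_+$. The quantity $p+\tau(i-i_0)$ does not increase. For $i\le i_0-D$, use $\chi_{0,-nr_-}$ in the same way. Induction on $|i-i_0|$ proves (a).

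(b) Suppose $j\le i_0-D$. Take~\eqref{eq:io} at site $j+nr_+$ and time $s$. It expresses $y_j(s)$ through outputs and inputs at points $(j',s')$ with $j<j'\le j+D$ and $s'-s\le(j'-j)/r_+$. Each such input is a linear function of the outputs at $j'$ up to time $s'$. Thus $s+\tau(i_0-j)$ does not increase. The other side is symmetric, and induction applies.

(c) If $p>m$, solve the relation for the term with coefficient $\chi_{n,0}=1$, and repeat on every term with $p'>m$. The quantity $p+\tau(i-i_0)$ does not increase. The final terms have $m-n<p'\le m$, hence $\tau(i'-i_0)\le m+n$. If instead $\tau(i-i_0)>m$, then $|i-i_0|\ge D$, and we repeat the step of (a) on every term with $\tau(i'-i_0)>m$. The final terms have $m-D/r_0<\tau(i'-i_0)\le m$, hence $p'\le m+D/r_0$. In the remaining case there is nothing to prove.
\end{proof}
By (b), under a probing feedback the outputs on any window $|j-i_0|<D$ determine all outputs. We call this \emph{unique continuation}.

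{\bf One-Sided Responses.} If the initial state may be chosen freely, an input can be made to affect only the outputs on one side of it.

\begin{lemma}\label{lem:side}
There are polynomial matrices $R_{ij}(\lambda)$, zero unless $i>j$, such that:
\begin{enumerate}
\item[(a)] every input $\nu$ that vanishes to the left of some site belongs to a trajectory with output $y_i=(R\nu)_i:=\sum_jR_{ij}(\sigma)\nu_j$;
\item[(b)] under Assumption~\ref{as:conn}, there are $P\ge n$ and $h_*\geq1$ such that any stations $j,h$ with $h-j\ge h_*$ are joined by stations $j=h_0<\dots<h_a=h$ for which every $R_{h_{t+1}h_t}$ is nonzero and of degree less than $P$.
\end{enumerate}
Moreover, let $J$ be a finite interval, and let $\mathcal Y(J,K)$ be the set of restrictions to $J$ of the outputs of trajectories with $\nu=Ky$. Then $\mathcal Y(J,K)$ does not depend on the gains outside $J$.
\end{lemma}
\begin{proof}
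(a) The lowest power of $z$ in $\chi$ is $z^{-nr_-}$, and its coefficient is a nonzero constant. Hence $1/\chi=\sum_{h\ge nr_-}g_h(\lambda)z^h$ as a formal series, with polynomials $g_h$. Put
\[
x=\sum_hg_h(\sigma)S^h\adj(\sigma-A)B\nu.
\]
Each component is a finite sum, and $(\sigma-A)x=B\nu$. The output is $R\nu$ with $R=\sum_hg_hS^h\Xi$. Since $\reach(\Xi_p)\le n-1$, $R_{ij}\ne0$ implies $i-j\ge nr_--(n-1)r_->0$.

(b) The rational matrix $\mathcal T(\lambda,z)=C[z](\lambda I-A[z])^{-1}B[z]$ has two formal expansions,
\[
\mathcal T_{\alpha\beta}=\sum_{p,h}(CA^pB)_{\alpha+h,\beta}\,\lambda^{-p-1}z^h
\quad\text{and}\quad
\mathcal T_{\alpha\beta}=\sum_hR_{\alpha+h,\beta}(\lambda)\,z^h.
\]
Each defines a multigraph on the stations in $\{1,\dots,\ell\}$, with an edge $\beta\to\alpha$ labelled $h$ whenever $z^h$ occurs. In both, some edge $\beta\to\alpha$ exists exactly when $\mathcal T_{\alpha\beta}\ne0$. By Assumption~\ref{as:conn}, the first is strongly connected and has a closed walk with label sum $\ell$. So the second is strongly connected and has closed walks. Their label sums are positive multiples of $\ell$; let $g$ be their greatest common divisor.

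There are integers $\phi_\alpha$ such that every label on an edge $\beta\to\alpha$ of the second graph is congruent to $\phi_\alpha-\phi_\beta$ modulo $g$. Equivalently,
\[
\mathcal T_{\alpha\beta}(\lambda,\omega z)=\omega^{\phi_\alpha-\phi_\beta}\mathcal T_{\alpha\beta}(\lambda,z)
\]
for a primitive $g$th root of unity $\omega$. The same congruences then hold in the first graph, so $g=\ell$. Consequently, concatenations of finitely many closed walks at one vertex of the second graph realize all large multiples of $\ell$. Attach fixed walks to and from the other vertices. Only finitely many edges are used, so $P$ can be chosen above their degrees.

For the last claim, let $K'$ differ from $K$ only to the right of $J$, and take a trajectory with $\nu=Ky$. Put $\nu'_i=0$ for $i\le\max J$. For $i>\max J$, define successively
\[
\nu_i'=\big(K'(y+R\nu')\big)_i-\nu_i,
\]
which is possible because $R_{ij}=0$ for $j\ge i$. Adding the trajectory given by (a) for $\nu'$ yields a trajectory under $K'$ with the same output on $J$. For changes to the left of $J$, expand $1/\chi$ in decreasing powers of $z$ instead.
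\end{proof}

{\bf A Segment That Replaces Communication.} Fix $P$ as in Lemma~\ref{lem:side}(b). A product $b_i(p)\,Y\,o_j(s)$, with $Y$ a real matrix, is the effect of an action at $i$ based on a measurement at $j$. We call it \emph{local} if $i=j$.

\begin{lemma}\label{lem:relay}
Under Assumption~\ref{as:conn} there are a finite interval $J\supseteq[-D,D]$, probing gains on $J$ and a constant $c_2$ with the following property. Every product $b_i(p)Yo_j(s)$ with $|i|,|j|<D$ is a finite sum of local products $b_h(p')Y'o_h(s')$ with
\[
h\in J,\qquad p'\le p+c_2,\qquad s'\le s+c_2.
\]
The $Y'$ depend linearly on $Y$, and the same identity holds for all probing gains outside $J$.
\end{lemma}
\begin{proof}
\emph{Step 1: an algebraic reformulation.} Consider pairs $(J,K)$, where $J=[-D,H]$, $H\ge D$, and $K$ is zero outside $J$. Let $\mathcal N$ be the real span of the columns of all $b_i(p)$. It is an $\R[\lambda]$-module, with $\lambda$ acting as $A$. By Lemma~\ref{lem:move}(a), the columns of the $b_i(0)$ in any window $|i-i_0|<D$ generate it.

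Let $\mathcal O$ be the real span of the rows of the $o_j(s)$ with $j\in J$. It is a finitely generated $\R[\mu]$-module, where $\mu$ multiplies on the right by the $P$-step transition matrix and so sends $o_j(s)$ to $o_j(s+P)$.

Let $\mathcal L\subseteq\mathcal N\otimes_\R\mathcal O$ be spanned by the tensors of a column of $b_h(p)$ with a row of $o_h(s)$, for $h\in J$ and $p,s\in\N$. Then
\[
\mathcal Q(J,K)=(\mathcal N\otimes_\R\mathcal O)/\mathcal L
\]
is a finitely generated $\R[\lambda,\mu]$-module.

It suffices to find a pair with $\mathcal Q=0$. Indeed, we then fix identities for the finitely many products with $p=0$, $s<P$ and $Y$ a matrix unit, and multiply them by monomials in $\lambda$ and $\mu$. The linear relations among the rows spanning $\mathcal O$ are exactly those satisfied by $\mathcal Y(J,K)$. By Lemma~\ref{lem:side}, the identities therefore persist when the gains outside $J$ change.

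Write $\mathcal Q$ as the cokernel of a polynomial matrix. Let $\mathcal Z(J,K)\subseteq\CC^2$ be the algebraic set on which that matrix is not onto. If $\mathcal Z$ is empty, the maximal minors generate the unit ideal by the Nullstellensatz, and $\mathcal Q=0$.

\emph{Step 2: duality.} Fix numbers $(\lambda,\mu)\in\CC^2$. Every real-linear map $\mathcal O\to\CC$ extends to all finitely supported rows, so it is evaluation at a complex initial state. Hence the dual of the cokernel at $(\lambda,\mu)$ is the space $\mathcal G(J,K)$ of real-linear maps $\Gamma:\mathcal N\to\mathcal Y(J,K)$ such that
\begin{gather}
\Gamma(Ab)=\lambda\,\Gamma b,\qquad\sigma^P\,\Gamma b=\mu\,\Gamma b\qquad\text{for all }b\in\mathcal N,\notag\\
(\Gamma b)_h=0\qquad\text{for all }h\in J\text{ and all columns }b\text{ of }b_h(0).\label{eq:vanish}
\end{gather}
This space is finite-dimensional, and it is nonzero exactly when $(\lambda,\mu)\in\mathcal Z(J,K)$.

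Say that $(J',K')$ \emph{extends} $(J,K)$ if $J'\supseteq J$ and $K'=K$ on $J$. Restriction maps $\mathcal Y(J',K')$ into $\mathcal Y(J,K)$ by Lemma~\ref{lem:side}, and it is injective by unique continuation. So $\mathcal G(J',K')$ embeds in $\mathcal G(J,K)$, and $\mathcal Z(J',K')\subseteq\mathcal Z(J,K)$.

\emph{Step 3: every nonzero $\Gamma\in\mathcal G(J,K)$ is excluded by some extension.} Take a window $\mathcal I=\{j:|j-i_0|<D\}$ to the right of $J$. Since the columns in any window generate $\mathcal N$, there are a station $h\ge\max\mathcal I+h_*$ and a column $b$ of $b_h(0)$ with $\Gamma b\ne0$. Let $y$ be the output under $K$ whose restriction to $J$ is $\Gamma b$.

The signal $\sigma^Py-\mu y$ is also an output under $K$, and it vanishes on $J$. By unique continuation, $\sigma^Py=\mu y$ everywhere. For the same reason, $y_j\ne0$ at some station $j\in\mathcal I$. Take a chain $j=h_0<\dots<h_a=h$ from Lemma~\ref{lem:side}(b).

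A nonzero signal $f$ at $h_t$ with $\sigma^Pf=\mu f$ can be passed to $h_{t+1}$ as follows. It has a nonzero entry $f_0$ at some time in $[0,P-1]$. For any real vector $v$, a real rank-one gain $\tilde K_t$ turns $f$ into an input that equals $f_0v$ at time $P-1$ and vanishes at the other times in $[0,2P-2]$. Write $R_{h_{t+1}h_t}=\sum_{p<P}R_p\lambda^p$. Then $R_{h_{t+1}h_t}(\sigma)\tilde K_tf$ equals $f_0R_pv$ at time $P-1-p$, which is nonzero for suitable $p$ and $v$. The new signal again satisfies $\sigma^Pf=\mu f$. We can thus choose the gains so that
\begin{equation}\label{eq:chain}
R_{h_ah_{a-1}}(\sigma)\tilde K_{a-1}\cdots R_{h_1h_0}(\sigma)\tilde K_0\,y_j\ne0.
\end{equation}

Let $J'=[-D,h]$, and obtain $K'$ from $K$ by placing the gain $\theta_t\tilde K_t$ at $h_t$ for $t<a$. The output under $K'$ that continues $\Gamma b$ is the solution of
\[
y'=y+R(K'-K)y'.
\]
Its component $y'_h$ is a polynomial in $\theta_0,\dots,\theta_{a-1}$. The coefficient of $\theta_0\cdots\theta_{a-1}$ is~\eqref{eq:chain}. So $y'_h\ne0$ for some real $\theta_t$, and then no continuation of $\Gamma$ satisfies~\eqref{eq:vanish} on $J'$.

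\emph{Step 4: conclusion.} Algebraic sets satisfy the descending chain condition, so some pair has minimal $\mathcal Z(J,K)$. Suppose this set contains a point. By Step~3, finitely many extensions reduce the dimension of $\mathcal G$ at that point to zero. By Step~2 they add no point to $\mathcal Z$. This contradicts minimality, so $\mathcal Z$ is empty.
\end{proof}

{\bf Responses Inside the Cone.} We now consider causal operators $(\Theta v)(k)=\sum_{s=0}^k\Theta(k,s)v(s)$ with banded kernels. We say that $\Theta$ has \emph{slack} $d$ if
\[
\reach\Theta(k,s)\le k-s-d\qquad\text{for all }k\ge s.
\]
Slacks may be negative, and they add under composition. We call $\Theta$ \emph{summable} if $\|\Theta(k,s)\|\le a(k-s)$ for a summable sequence $a$. Sums and products of summable operators are summable, with the sum and the convolution of the bounds.

Let $\zeta$ be the unit delay and $F=I-\zeta A$. Then $F$ and $F^{-1}$ have slack $-c_0$, and $CF^{-1}B$ has slack $0$. The next lemma applies the Banach-algebra method of~\cite{GK} to cone-supported series of the kind used in~\cite{BV}.

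\begin{lemma}\label{lem:bezout}
If $\rho_*<1$, there are real, summable, time-invariant, $\ell$-periodic operators $\Phi,\Phi',U,U'$ such that $U$ and $U'$ have slack $1$ and
\[
F\Phi=I+BU,\qquad\Phi'F=I+U'C.
\]
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the commutative Banach algebra of absolutely summable complex series in the monomials $\zeta^tz^h$ with $t\in\N$, $h\in\ell\Z$ and $\tau(h)\le t$. It contains
\[
\Delta_0=\det(I-\zeta A[z])=\sum_{p,h}\chi_{p,h}\zeta^{n-p}z^h.
\]
Let $\Delta_1,\Delta_2,\dots$ be the $n\times n$ minors of $[\,I-\zeta A[z],\ B[z]\,]$. For large $e$, all $\zeta^e\Delta_a$ lie in $\mathcal W$. We claim that no character $\varphi$ of $\mathcal W$ vanishes on $\Delta_0$ and on all $\zeta^e\Delta_a$. Note that $|\varphi|\le1$ on monomials.

Suppose $\varphi(\zeta)=\zeta_0\ne0$. Every monomial divides a power of $\zeta$ in $\mathcal W$, so $\varphi$ is nonzero on monomials. Hence $\varphi(\zeta^tz^h)=\zeta_0^tz_0^h$ for some $z_0\ne0$. The monomials $\zeta^nz^{\pm nr_\pm}$ give $|\zeta_0|\langle z_0\rangle\le1$. Since $\rho_*<1$, the pair $(1/\zeta_0,z_0)$ is not hidden, and some minor is nonzero there.

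Suppose $\varphi(\zeta)=0$. A monomial with $\tau(h)<t$ has a power divisible by $\zeta$, so $\varphi$ vanishes on it. The product of nonconstant monomials from the two rays $h=\pm r_\pm t$ is of this kind. So $\varphi$ vanishes on all nonconstant monomials of one ray. The other ray is generated by one monomial, and on it $\varphi(\zeta^tz^h)=v^t$ for some $|v|\le1$. Then $\varphi(\Delta_0)=\prod_a(1-vu_a)$, where the $u_a$ are the roots of $\chi_+$ or of $\chi_-$. This is nonzero because $\rho_f<1$.

Every maximal ideal of $\mathcal W$ is the kernel of a character. Therefore
\[
1=f_0\Delta_0+\zeta^e\sum_{a\ge1}f_a\Delta_a
\]
with $f_a\in\mathcal W$, and taking real parts makes their coefficients real. By Cramer's rule, $\Delta_aI=(I-\zeta A[z])Y_a+B[z]Y_a'$, where $Y_a$ and $Y_a'$ are polynomial in $\zeta,z^{\pm\ell}$ and independent of $e$. Define $\Phi$ and $U$ by the symbols
\[
f_0\adj(I-\zeta A[z])+\zeta^e\sum_{a\ge1}f_aY_a\qquad\text{and}\qquad-\zeta^e\sum_{a\ge1}f_aY_a'.
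\]
The $f_a$ have slack $0$, so $U$ has slack $1$ if $e$ was chosen large enough. The minors of $[\,I-\zeta A[z];\ C[z]\,]$ give $\Phi'$ and $U'$ in the same way.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an admissible policy and $1\le t<k$. Put $s_0=k-t$, $\xi=\varsigma(s_0-1)$ and $\Phi_t=\E[x(k)\xi^T]$. We prove that, for some $c>0$,
\begin{equation}\label{eq:frob}
\|\Phi_t\|_F^2\ge cN\rho_*^{2t}/t\qquad\text{if }t\le cN.
\end{equation}
Part (a) then follows from Bessel's inequality $\E|x(k)|^2\ge\sum_t\|\Phi_t\|_F^2$. For (b), take $t=mM$ and $k=t+M$. Then $\Phi_t=G_a^m$ and $\|\Phi_t\|_F^2\le nN\|G_a^m\|_2^2$.

\emph{Step 1: $\Phi_t$ is the response of a linear controller.} Fix a station $i$ and $0\le s<t$. Let
\[
\mathcal D=\{(j,q)\in\Z\times\N:q+\tau(i-j)\le s\},
\]
and let $v$ be a state of the ring with $(CA^qv)_j=0$ on $\mathcal D$. We claim that replacing $\xi$ by $\xi+v$ changes neither $y_j(s_0+q)$ nor $\nu_j(s_0+q)$ for $(j,q)\in\mathcal D$.

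We use induction on $q$. The output changes by $(CA^qv)_j$ plus the effect of earlier input changes. By Assumption~\ref{as:speed}(b), only inputs at points of $\mathcal D$ contribute. The input at $(j,q)$ depends only on the seed, on measurements before $s_0$, and on measurements at points of $\mathcal D$ up to time $s_0+q$. This proves the claim.

The claim applies to all multiples of $v$. As $\xi$ is standard Gaussian, $\nu_i(s_0+s)$ is independent of $v^T\xi$, so $\E[\nu_i(s_0+s)\xi^T]v=0$. The rows of $\E[\nu_i(s_0+s)\xi^T]$ are therefore combinations of the rows of $CA^q$ at sites $j$ with $(j,q)\in\mathcal D$. Since $\E[x(s_0)\xi^T]=I$, variation of constants shows that $\Phi_t$ is induced on the ring by a matrix
\begin{equation}\label{eq:X}
X=A^t+\sum_{p,q}A^pBQ_{pq}CA^q,\qquad\reach(Q_{pq})\le t-1-p-q,
\end{equation}
with $N$-periodic $Q_{pq}$.

Average over rotations by multiples of $\ell$. This preserves the form~\eqref{eq:X}, makes the $Q_{pq}$ $\ell$-periodic, and does not increase the Frobenius norm. Also $\reach(X)\le t+2c_0$. For $t\le cN$ with $c$ small, distinct entries of a row of $X$ thus remain distinct on the ring. Consequently $\|\Phi_t\|_F^2\ge(N/\ell)\beta^2$, where $\beta^2$ is the sum of the squares of all coefficients of $X[z]$. It remains to show $\rho_*^t=O(\beta\sqrt t)$.

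\emph{Step 2: wavefronts.} As $z\to+\infty$, we have $z^{-nr_+}\chi(uz^{r_+},z)\to\chi_+(u)$. So the eigenvalues of $z^{-r_+}A[z]$ tend to the roots $u_1,\dots,u_n$ of $\chi_+$. For $0\le m<n$,
\[
\tr(A^mX)[z]-\tr A[z]^{t+m}=\sum_{p,q}\tr(Q_{pq}CA^{p+q+m}B)[z]
\]
contains only powers $z^h$ with $\tau(h)\le t+m-1$. Hence
\[
z^{-r_+(t+m)}\tr(A^mX)[z]\ \longrightarrow\ \sum_au_a^{t+m}.
\]
This limit is either zero or a coefficient of $\tr(A^mX)[z]$, so it is $O(\beta)$. Combine these $n$ bounds using a polynomial of degree less than $n$ that equals $1$ at a given root and $0$ at the other distinct roots. We get $|u_a|^t=O(\beta)$. Letting $z\to0^+$ treats $\chi_-$. Thus $\rho_f^t=O(\beta)$.

\emph{Step 3: hidden modes.} Suppose $\rho_*>\rho_f$. For $z=|z|e^{\mathrm i\theta}$ with $|z|\to\infty$, the coefficients of $|z|^{-nr_+}\chi(u|z|^{r_+},z)$ differ by $o(1)$ from those of $e^{\mathrm i\theta nr_+}\chi_+(ue^{-\mathrm i\theta r_+})$. So all eigenvalues of $A[z]$ satisfy $|\lambda|/\langle z\rangle\le\rho_f+o(1)$, and likewise as $z\to0$. The set of hidden modes is closed, so the supremum in~\eqref{eq:rho} is attained at some $(\lambda,z)$.

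By~\eqref{eq:X}, $\lambda^t$ is an eigenvalue of $X[z]$. This symbol contains $O(t)$ powers $z^h$, each with $|z|^h\le\langle z\rangle^{\tau(h)}\le\langle z\rangle^{t+O(1)}$. The Cauchy--Schwarz inequality gives $|\lambda|^t=O(\beta\sqrt t\,\langle z\rangle^t)$. This proves~\eqref{eq:frob}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replacing $A$ by $A/\gamma$ preserves the assumptions and divides $\rho_*$ by $\gamma$. Gains $H_i(t,s)$ for $A/\gamma$ give gains $\gamma^{t+1-s}H_i(t,s)$ for $A$, and $G_a$ is multiplied by $\gamma^M$. We may therefore assume $\rho_*<1$ and aim at $\|G_a\|\le1$. We construct an $N$-periodic interface on the line. Passing to the ring does not increase $\|G_a\|$.

\emph{Step 1: two phases.} Take $J$ from Lemma~\ref{lem:relay}, and let $N_0=L$ be a multiple of $\ell$ larger than the number of sites in $J$. For $N\ge L$, place translates of $J$, with its gains, at the \emph{centers}
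\[
\{0,L,\dots,(\lfloor N/L\rfloor-1)L\}+N\Z.
\]
They are disjoint, and every site is within distance $L$ of a center. All other probing gains are zero.

Let $T=\lfloor M/2\rfloor$. Let $\mathbf K$ be the operator that applies the probing feedback before time $T$ and zero afterwards, and put $F_K=F-B\zeta\mathbf KC$. The interface applies $\mathbf K$. In addition, at times $T,\dots,M-1$ each station applies arbitrary linear functions of its own measurements up to time $T$. These later inputs do not affect those measurements. Hence we can realize as $G_a$ any matrix
\begin{equation}\label{eq:real}
F_K^{-1}(M,0)+\sum_{h\in\Z}\ \sum_{p,s\le T-1}b_h(p)\,Y_{h,p,s}\,o_h(s)
\end{equation}
with coefficients that are $N$-periodic in $h$.

\emph{Step 2: products well inside the cone can be made local.} Put $c_3=c_1+c_2+n+L/r_0$ and $d=2c_3+3$. Let $M$ be so large that $m:=(M-d)/2\ge c_1$. Consider a term
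\begin{equation}\label{eq:term}
b_i(p)\,Y\,(CA^q)_{j\,\cdot}\qquad\text{with}\quad p+q+\tau(i-j)\le M-d.
\end{equation}
We rewrite it in four stages.

First, by~\eqref{eq:ch}, the block row $(CA^q)_{j\,\cdot}$ is a combination of the rows $(CA^{q'})_{j-h\,\cdot}=o_{j-h}(q')$ with $q'<n$ and $q'+\tau(h)\le q$. So we may assume that the term is $b_i(p)Yo_j(q)$ with $q<n$ and $p+\tau(i-j)\le2m$.

Second, Lemma~\ref{lem:move}(c) with $i_0=j$ reduces it to terms with $p\le m+c_1$ and $\tau(i-j)\le m+c_1$.

Third, for each such term choose a center $i_0$ with $|i-i_0|\le L$. Lemma~\ref{lem:move}(a) and (b) move both factors to distance less than $D$ from $i_0$. Their time arguments are then at most $m+c_1+n+L/r_0$.

Fourth, Lemma~\ref{lem:relay}, translated to $i_0$, gives local products with time arguments at most $m+c_3=(M-3)/2\le T-1$. These are products allowed in~\eqref{eq:real}.

For fixed $M$, the rewriting is linear in $Y$ and uses boundedly many substitutions. Their coefficients, and their distance from $i$, are bounded independently of $N$.

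\emph{Step 3: a decaying target.} Take the operators of Lemma~\ref{lem:bezout} and set
\[
W=\zeta\mathbf KC\Phi-U,\qquad W'=\Phi'B\zeta\mathbf K-U'.
\]
Then $F_K\Phi=I-BW$ and $\Phi'F_K=I-W'C$. We have $\Phi=F^{-1}(I+BU)$ and $\Phi'=(I+U'C)F^{-1}$. Hence $\Phi$ and $\Phi'$ have slack $-c_0$, while $C\Phi B$ and $C\Phi'B$ have slack $0$. As $\mathbf K$ has slack $0$, the operators $W$ and $W'$ have slack $-c_0$, and $WB$ and $CW'$ have slack $1$.

Fix an integer $e$ with $2e-3c_0\ge d$, and put
\[
\Phi_1=\Phi\sum_{a=0}^e(BW)^a,\qquad\Phi_2=\sum_{a=0}^e(W'C)^a\,\Phi',\qquad\Psi=\Phi_1+\Phi_2-\Phi_1F_K\Phi_2.
\]
The last formula is the usual combination of a state-feedback response and an observer response; see~\cite{WMD}. The operator $\mathbf K$ has bounded gains and memory less than $P$. So $\Psi$ is summable with a bound independent of $N$ and $T$. In particular $\|\Psi(M,0)\|\le1$ for all $M\ge M_0$, where $M_0$ is independent of $N$.

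\emph{Step 4: the target is realizable.} The geometric sums give $F_K\Phi_1=I-BW_1$ and $\Phi_2F_K=I-W_2C$. Here $W_1=(WB)^eW$ and $W_2=W'(CW')^e$ have slack $e-c_0$. Therefore
\[
F_K^{-1}-\Psi=(F_K^{-1}-\Phi_1)F_K(F_K^{-1}-\Phi_2)=F_K^{-1}B\,W_1F_KW_2\,CF_K^{-1}.
\]
Moreover,
\[
F_K^{-1}B=F^{-1}B\,(I-\zeta\mathbf KCF^{-1}B)^{-1},\qquad CF_K^{-1}=(I-CF^{-1}B\zeta\mathbf K)^{-1}CF^{-1}.
\]
The inverses of the two bracketed operators are Neumann series, finite in each kernel entry, and have slack $0$. Since $F_K$ has slack $-c_0$, we obtain $\Psi=F_K^{-1}+F^{-1}BQCF^{-1}$ with $Q$ of slack $d$. Thus
\[
\Psi(M,0)=F_K^{-1}(M,0)+\sum_{p+q\le M}A^pB\,Q(M-p,q)\,CA^q,
\]
where $\reach Q(M-p,q)\le M-p-q-d$. These kernels are $N$-periodic and, for fixed $M$, bounded independently of $N$. Their $(i,j)$ blocks give terms of the form~\eqref{eq:term}. Apply Step~2 for $1\le i\le N$ and translate by multiples of $N$. This writes $\Psi(M,0)$ in the form~\eqref{eq:real}, with gains bounded independently of $N$.
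\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Theorem~\ref{thm:upper} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Under (ii), all coordinates of $\tilde\varsigma$ have standard deviation at most some $\bar s$ independent of $N$. By~\eqref{eq:aux} with $\hat\nu=0$ and Minkowski's inequality, all state coordinates have $L^2$ norm at most $4\bar s/3$ at the sampling times. The bounded gains extend this to a uniform bound at all times, so (iv) holds.

Under (iii), apply Theorem~\ref{thm:lower}(b), letting first $N\to\infty$ and then $m\to\infty$. This gives $\rho_*^M\le\theta$, hence (i). If $\rho_*\ge1$, the sum in Theorem~\ref{thm:lower}(a) is unbounded, so (iv) implies (i).

Finally, let $\rho_*>1$ and $\|G_a\|\le1/4$. If $m=\lfloor cN/M\rfloor\ge1$, then $16^{-m}\ge c\inf_{t\ge1}\rho_*^{2t}/t>0$. So $N/M$ is bounded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
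Put $q=\max\{|z|,1/|z|\}$. The hidden modes of $(A,B,C)$ form a closed set and satisfy $|\lambda|\le cq^{r_1}$ for some $c$ and $r_1$. By compactness, there are $\gamma<1$ and $q_0>1$ such that $|\lambda|\le\gamma$ whenever $q\le q_0$. Choose $r\in\ell\N$ beyond the bandwidth of $A$ and so large that $|\lambda|/q^r\le\gamma$ for all hidden modes.

By Remark~\ref{rem:outer}, the perturbed network satisfies Assumption~\ref{as:speed} with $r_\pm=r$, and $\rho_f=\varepsilon$. Its hidden modes are the pairs $(\lambda+\varepsilon(z^r+z^{-r}),z)$ with $(\lambda,z)$ hidden for $(A,B,C)$. Hence $\rho_*\le\gamma+2\varepsilon$. Assumption~\ref{as:conn} is witnessed by finitely many nonzero entries up to translation, so it persists for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
Let $\bar s$ be as in the proof of Theorem~\ref{thm:dich}, and take $\bar R\ge4R_0$. Every coordinate of $\hat w_i+B_i\hat\nu_i$ is at most $\bar R/2$ in modulus. Thus $\Pi_{\bar R}$ in~\eqref{eq:mdp} changes a coordinate by at most $\delta/2+(|g|-\bar R/2)_+$, where $g$ is the corresponding coordinate of $\tilde\varsigma_i$. For this Gaussian variable,
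\[
\E(|g|-\bar R/2)_+^2\le\bar s^2e^{-\bar R^2/(8\bar s^2)}.
\]
The right side is at most $\delta^2/4$ for some $\bar R=O(\sqrt{\log(1/\delta)})$. This gives (a), and each coordinate of the rounding error has $L^2$ norm at most $\delta$.

Subtracting~\eqref{eq:mdp} from~\eqref{eq:aux} gives
\[
\E|x_i(k+M)-\hat x_i(k+M)|^2\le2|w_i-\hat w_i|^2+2n_i\delta^2,
\]
which is~\eqref{eq:fstf} with the stated data. Condition~\eqref{eq:lmi} reads $2G_a^TG_a\preceq\frac12I$ and holds because $\|G_a\|_2\le1/4$. This proves (b).

For (c), the coordinates of $G_a\hat x$ lie in $[-\bar R/4,\bar R/4]$, so $\Pi_{\bar R/4}$ changes them by at most $\delta/2$. Let $\epsilon(k)$ be the largest $L^2$ norm of a coordinate of $x(k)-\hat x(k)$. Then $\epsilon(0)=0$ and $\epsilon(k+M)\le\epsilon(k)/4+3\delta/2$. Hence $\epsilon(k)\le2\delta$ for all $k\in M\N$.
\end{proof}

\end{document}
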